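# Recovery Risk Measures with General Utilities: Characterization, Universality and Undecidability of Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Recovery OCE tests an asset–liability position at several recovery levels, each with its own optimized certainty equivalent (OCE). Plückebaum and Weber determined when one of these requirements is implied by the others for Average Value at Risk and for power divergences. We treat general utilities on atomless probability spaces. For $n$ regimes, universal redundancy is equivalent to a family of pointwise inequalities between the utilities, and it can be tested on positions with $n$ scenarios. For real-valued utilities, deleting all redundant regimes yields the unique minimal specification of the risk measure. The known geometric criteria have no general counterpart. For piecewise-linear utilities, the redundancy regions are exactly the closed convex semialgebraic subsets of the parameter cube, so no linear or semidefinite screening test is always exact. Deciding redundancy takes polynomial time for a fixed number of piecewise-linear regimes, and it is complete for the universal theory of the reals when this number is part of the input. For a continuum of regimes with semialgebraic utilities, redundancy is undecidable, and so is the equality of two Recovery OCEs. The lower bounds hold already for constant liabilities.

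*Keywords:* Recovery risk measures, optimized certainty equivalents, redundancy, semialgebraic sets, undecidability

## 1. Introduction

A solvency test based on net asset value alone says little about what creditors receive after a default. Recovery risk measures address this by requiring that several fractions of the liabilities be covered, each according to its own risk criterion [1]. Whoever designs such a test needs to know which requirements matter. A requirement that follows from the others adds no protection, and two different lists of requirements may define the same capital rule.

Plückebaum and Weber [2] raised this question for Recovery OCEs, in which each criterion is an optimized certainty equivalent [3, 4]. They call a regime universally redundant if deleting it never changes the required capital. For Average Value at Risk (AV@R), this happens only when a single other regime dominates it. For a common power divergence, it is decided by a convex hull in the plane. For general utilities, they give a dual reformulation that ranges over all densities and liabilities, and a sufficient screening condition. This leaves open how redundancy can be read off from the utilities, and whether it can be decided at all.

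We answer both questions. Theorem 3.1.1 characterizes universal redundancy in every finite specification by pointwise inequalities and shows that one scenario per regime suffices to refute it. Theorem 3.2.1 shows that, for real-valued utilities, redundant regimes are the only source of non-uniqueness in a finite specification. Our main results then determine the geometry and the difficulty of the problem. Every closed convex semialgebraic subset of a cube is a redundancy region (Theorem 4.2.3), and the decision problem behaves as follows (Theorems 5.1.1 and 5.2.1).

| Regimes | Utilities | Deciding universal redundancy |
|---|---|---|
| fixed finite number | piecewise linear | polynomial time |
| arbitrary finite number | piecewise linear | $\forall\mathbb R$-complete |
| continuum | semialgebraic family | undecidable |

The negative results concern exact redundancy and use specially constructed utilities. These satisfy all assumptions of [2], including the ordering across recovery levels.

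Section 2 fixes the setting, and Section 3 contains the characterization. Section 4 constructs specifications with prescribed redundancy regions. Section 5 treats complexity and undecidability. The longer proofs and two examples are in the appendices.

### 1.1. Related Literature

Recovery risk measures are due to Munari, Weber and Wilhelmy [1] and were applied to portfolio selection in [5]. The closest work is [2], from which we take the framework and both notions of redundancy. Its dual analysis rests on the representation of maxima of convex risk measures [6]. Our use of symmetric pairs of regimes in Section 4 is an instance of the averaging argument behind its screening condition.

A second strand studies OCEs as functionals of the distribution. They are Bayes risk measures and hence concave in mixtures [7]. Blier-Wong, Lauzier and Van Oosten [8] axiomatize them and show that a single OCE other than the mean determines its loss function up to translation. Theorem 3.2.1 gives a uniqueness statement for maxima over recovery levels. The separation argument in Theorem 3.1.1 follows the geometric approach to moment problems [9]. Pointwise criteria of a similar kind are known for inequalities between deviation means [10].

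A third strand concerns computation. Iancu, Petrik and Subramanian [11] prove that comparing static and iterated coherent risk measures on scenario trees is NP-hard. In our problem no probability model is part of the input. We use the theorem of Mnëv [12] and Shor [13] on point configurations, presented in [14], Scheiderer's theorem on spectrahedral shadows [15], Renegar's decision procedure [16], and Conway's theorem on Collatz-type maps [17]. Linearizing monomials and using exact penalties are standard devices. The duality between trajectories and separating functions in Appendix A.3 is familiar from the verification of dynamical systems [18].

## 2. Recovery OCEs and Redundant Regimes

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is atomless. All functionals below are law invariant, so a statement about all positions on this space is a statement about all probability models.

### 2.1. Loss Functions and Optimized Certainty Equivalents

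A *loss function* is a closed, convex, nondecreasing function $\ell:\mathbb R\to(-\infty,\infty]$ with $\ell(0)=0$ and $\ell(w)\ge w$, whose conjugate $\phi=\ell^*$ satisfies $1\in\operatorname{int}\operatorname{dom}\phi$. The utilities $u(x)=-\ell(-x)$ are those considered in [2, Section 3], and $\phi$ is the associated divergence. For a loss $U\in L^\infty$, the OCE risk is

$$
\varrho_\ell(U):=\inf_{m\in\mathbb R}\{m+\mathbb E[\ell(U-m)]\}
=\sup_{Z\in L^1_+,\ \mathbb E[Z]=1}\mathbb E[ZU-\phi(Z)], \tag{2.1}
$$

where the second equality is the duality theorem of [4]. The functional $\varrho_\ell$ is finite, monotone, cash additive and convex. As an infimum of expectations, it is concave in the law of $U$. If $\ell$ is real-valued, the infimum is attained between the essential bounds of $U$ [2, Lemma 2.1.2]. We call $\ell$ *piecewise linear* if it is a maximum of finitely many affine functions.

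### 2.2. Recovery Specifications

A *recovery specification* consists of a compact set $\mathcal A\subset(0,1]$ containing $1$ and loss functions $(\ell_r)_{r\in\mathcal A}$ that are pointwise nonincreasing in $r$. For a net asset value $X\in L^\infty$ and liabilities $Y\in L^\infty_+$, put

$$
R_r(X,Y):=\varrho_{\ell_r}\bigl(-X-(1-r)Y\bigr),\qquad
\operatorname{Rec}\rho(X,Y):=\sup_{r\in\mathcal A}R_r(X,Y).
$$

Since $Y\ge0$, this is the Recovery OCE of [2, Definition 2.2.1] with level function $\gamma(\lambda)=\min(\mathcal A\cap[\lambda,1])$. For a finite specification with levels $r_1<\dots<r_n=1$, we write $\ell_k,\phi_k,R_k$.

**Definition 2.2.1.** Regime $r$ is *redundant for $Y$* if $R_r(X,Y)\le\sup_{r'\ne r}R_{r'}(X,Y)$ for all $X\in L^\infty$. It is *universally redundant* if this holds for all $Y\in L^\infty_+$. Otherwise it is *effective*, and a pair $(X,Y)$ violating the inequality is a *witness*.

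The screening condition of [2, Proposition 3.2.4] states that regime $j$ is universally redundant if there are convex weights $(\xi_k)_{k\ne j}$ with

$$
r_j\le\sum_{k\ne j}\xi_kr_k\qquad\text{and}\qquad\phi_j\ge\sum_{k\ne j}\xi_k\phi_k. \tag{2.2}
$$

## 3. Exact Characterization of Redundancy for General Utilities

We first replace (2.2) by a necessary and sufficient condition. We then show that the effective regimes are determined by the risk measure.

### 3.1. Pointwise Certificates and Finite Witnesses

Consider a finite specification with $n\ge2$ regimes. For $(x,y)\in\mathbb R\times\mathbb R_+$ and $m\in\mathbb R$, set

$$
w_k(x,y):=-x-(1-r_k)y,\qquad f_k^m(x,y):=m+\ell_k\bigl(w_k(x,y)-m\bigr).
$$

Thus $R_k(X,Y)=\inf_m\mathbb E[f_k^m(X,Y)]$.

**Theorem 3.1.1 (Exact characterization).** *The following statements are equivalent.*

*(i) Regime $j$ is universally redundant.*

*(ii) Regime $j$ has no witness that takes at most $n$ values.*

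*(iii) For all real numbers $(m_k)_{k\ne j}$, there are $m_j\in\mathbb R$ and convex weights $(\xi_k)_{k\ne j}$ such that*

$$
f_j^{m_j}\le\sum_{k\ne j}\xi_kf_k^{m_k} \tag{3.1}
$$

*on the set $\mathcal E\subseteq\mathbb R\times\mathbb R_+$ where all $f_k^{m_k}$, $k\ne j$, are finite.*

*Proof.* Clearly (i) implies (ii). Assume (iii), fix $(X,Y)$, and choose each $m_k$, $k\ne j$, optimal up to $\eta>0$. Then $(X,Y)\in\mathcal E$ almost surely. Taking expectations in (3.1) gives $R_j\le\max_{k\ne j}R_k+\eta$, and (i) follows.

Assume (ii) and fix $(m_k)_{k\ne j}$. The set $\mathcal E$ contains $(x,0)$ for large $x$. On $\mathcal E\times\operatorname{dom}\phi_j$, define

$$
\Psi(x,y,z):=\Bigl(z-1,\ \bigl(zw_j(x,y)-\phi_j(z)-f_k^{m_k}(x,y)\bigr)_{k\ne j}\Bigr)\in\mathbb R^n .
$$

We claim that the convex hull of the range of $\Psi$ misses $O:=\{0\}\times(0,\infty)^{n-1}$.

Otherwise, a polytope with vertices in this range meets $O$. Move from a common point in the direction $(0,1,\dots,1)$ to the last point in the polytope. This point lies in $O$ and in a face of dimension at most $n-1$, so it is a convex combination of at most $n$ vertices. Hence there are probabilities $\pi_s$ and points $(x_s,y_s,z_s)$ with $y_s\ge0$ such that

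$$
\sum_{s=1}^n\pi_sz_s=1,\qquad
\sum_{s=1}^n\pi_s\bigl[z_sw_j(x_s,y_s)-\phi_j(z_s)-f_k^{m_k}(x_s,y_s)\bigr]>0\quad(k\ne j), \tag{3.2}
$$

with all terms finite. Let $(X,Y,Z)$ have this distribution. By (2.1),

$$
R_j\ge\mathbb E[Zw_j(X,Y)-\phi_j(Z)]>\mathbb E[f_k^{m_k}(X,Y)]\ge R_k\qquad(k\ne j).
$$

This contradicts (ii) and proves the claim.

Separation now gives $(a,\xi)\ne0$ with $\xi\ge0$ and $\langle(a,\xi),\Psi\rangle\le0$ everywhere. If $\xi=0$, then $a(z-1)\le0$ on $\operatorname{dom}\phi_j$. This is impossible, because $1$ is an interior point. We may therefore assume $\sum_k\xi_k=1$. With $m_j:=-a$, the inequality reads

$$
m_j+z(w_j-m_j)-\phi_j(z)\le\sum_{k\ne j}\xi_kf_k^{m_k}.
$$

The supremum over $z$ gives (3.1). ∎

**Remark 3.1.2.** The proof shows that regime $j$ is effective exactly when (3.2) is solvable for some $(m_k)_{k\ne j}$. Condition (2.2) yields the special certificate with fixed weights and $m_j=\sum_k\xi_km_k$. Appendix B shows that (2.2) is not necessary even for three coherent regimes. It also shows that the number of scenarios needed for a witness can grow linearly in $n$.

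### 3.2. Minimal Recovery Specifications

The definition of redundancy permits the deletion of one regime at a time. In fact all redundant regimes can be deleted together, and the result is canonical.

**Theorem 3.2.1 (Unique minimal specification).** *A finite Recovery OCE is the maximum of its effective regimes. Two finite specifications with real-valued loss functions define the same Recovery OCE on $L^\infty\times L^\infty_+$ if and only if their effective regimes have the same levels and the same OCEs.*

*Proof.* The functions $c\mapsto R_k(X,Y+c)=R_k(X,Y)-(1-r_k)c$ have distinct slopes. For all but finitely many $c>0$, exactly one of them is maximal, and that regime is effective. Letting $c\downarrow0$ proves the first assertion, and with it the "if" part.

Suppose that the two risk measures agree. Let $(r,\ell)$ be an effective regime of the first specification, with witness $(X,Y)$. After adding a suitable small constant to $Y$, the pair is also a witness for a regime $(r',\ell')$ of the second. Comparing slopes in $c$ gives $r'=r$. Let $\mu$ be the law of $-X-(1-r)Y$, and let $m'$ be an optimal cash amount for $\ell'$ under $\mu$.

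Take $V\in L^\infty$ with law $\nu$. Mix the law of $(X,Y)$ with that of $(-V,0)$, giving the latter weight $\eta$. All regime risks are continuous in $\eta$, since the loss functions are real-valued and the cash amounts may be restricted to a compact interval. For small $\eta>0$, both regimes therefore remain maximal. Hence $\varrho_\ell$ and $\varrho_{\ell'}$ agree at $\mu$ and at $\mu_\eta=(1-\eta)\mu+\eta\nu$. Concavity gives

$$
(1-\eta)\varrho_\ell(\mu)+\eta\varrho_\ell(V)\le\varrho_{\ell'}(\mu_\eta)
\le(1-\eta)\varrho_{\ell'}(\mu)+\eta\bigl(m'+\mathbb E[\ell'(V-m')]\bigr).
$$

Thus $\varrho_\ell(V)\le m'+\mathbb E[\ell'(V-m')]$ for every $V$. Applying this to $V+m'-m$ and minimizing over $m$ yields $\varrho_\ell\le\varrho_{\ell'}$. Symmetry completes the proof. ∎

## 4. Universality of Redundancy Regions

For a common power divergence, the parameters for which a regime is redundant form a polyhedral region [2, Theorem 3.2.7]. We now determine the regions that occur for piecewise-linear utilities. The underlying construction is used again in Section 5.

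### 4.1. Recovery Specifications with Prescribed Local Profiles

We start from a piecewise-linear loss function and perturb each piece slightly, in a way that depends on the regime. A *profile* is a tuple $e=(e_0,\dots,e_N)$ of convex functions $\mathbb R\to\mathbb R$.

Fix $r_*\in(1/2,1)$ and a compact set $D\subset(0,1-r_*]$ containing $1-r_*$. Let $e^d$, $d\in D\cup\{0\}$, be profiles, with $e^0$ differentiable. Assume that, for some $H\ge1$ and all $i,d,d',s$,

$$
|e_i^d(0)|\le H,\qquad\operatorname{Lip}(e_i^d)\le H,\qquad
|e_i^d(s)-e_i^{d'}(s)|\le H(1+|s|)\,|d-d'|. \tag{4.1}
$$

For $i=0,\dots,N+1$, let $z_i=i+3$, $b_i=8z_i$ and $\Lambda_i(w)=z_iw-4z_i^2$. With $e^d_{N+1}:=0$ and $\varepsilon:=1/(2H(1+b_{N+1}))$, put

$$
g_i^d(w):=\Lambda_i(w)+\varepsilon e_i^d(w-b_i),\qquad g^d:=\max_{0\le i\le N+1}g_i^d .
$$

The loss functions are

$$
\ell_{r_*+\sigma}(w):=\max\{0,\ w,\ g^{|\sigma|}(w-\sigma)\},\qquad\sigma\in(-D)\cup\{0\}\cup D. \tag{4.2}
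$$

For a tuple $\mu=(\mu_0,\dots,\mu_N)$ of finite nonnegative measures with compact support, define

$$
T_d(\mu,m):=\sum_{i=0}^N\int(e_i^d-e_i^0)(s-m)\,\mu_i(ds).
$$

**Lemma 4.1.1 (Realization).** *Formula (4.2) defines a recovery specification with the following properties.*

*(a) If $\sup_{d\in D}\inf_mT_d(\mu,m)\ge0$ for every $\mu$, then regime $r_*$ is universally redundant.*

*(b) Suppose that $\sup_{d\in D}T_d(\mu,m_d)<0$ for some $\mu$ with finite support in $[-1,1]$ and some $m_d\in[-1,1]$. If all $e_i^0$ are constant, or if all $m_d$ vanish, then regime $r_*$ is not redundant for $Y=1$.*

*Proof.* See Appendix A.1. ∎

### 4.2. Polynomial Inequalities and Redundancy Regions

**Definition 4.2.1.** An *affine family* is a family of finite piecewise-linear specifications, indexed by $t\in[-1,1]^\kappa$, in which only the divergence of one regime $j$ varies. This divergence has a fixed compact domain, on which it equals $\phi+\sum_ht_h\psi_h$ with piecewise-linear $\phi$ and $\psi_h$. The *redundancy region* is the set of $t$ for which regime $j$ is universally redundant.

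**Proposition 4.2.2 (Polynomial encoding).** *Let $F_1,\dots,F_M$ and $P=(P_1,\dots,P_\kappa)$ be real polynomials on a compact box $\mathcal B$, where $M\ge1$ and $\kappa\ge0$. There is an affine family such that, for each $t$, the following statements are equivalent.*

*(i) Regime $j$ is universally redundant.*

*(ii) Regime $j$ is redundant for $Y=1$.*

*(iii) $\max_hF_h(v)\ge\langle t,P(v)\rangle$ for all $v\in\mathcal B$.*

*For rational data of bounded degree, the family can be computed in polynomial time.*

*Proof idea.* The variables are encoded by the probabilities with which the loss falls on the linear pieces. A kink in one piece fixes the optimal cash amount at the location of the mass on that piece. Tilting a second piece then makes the risk depend on the product of a probability and a distance. This provides multiplication, and penalties enforce the relations between monomials. The complete proof is in Appendix A.2. ∎

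**Theorem 4.2.3 (Universality).** *A set $C\subseteq[-1,1]^\kappa$ is the redundancy region of an affine family if and only if it is closed, convex and semialgebraic.*

*Proof.* By (2.1), $R_j(X,Y)$ is a supremum of affine functions of $t$. Every redundancy region is therefore closed and convex. Its complement is described by the solvability of (3.2), so it is semialgebraic by the Tarski–Seidenberg theorem.

Conversely, given $C$, consider

$$
W:=\{(a_0,a)\in\mathbb R\times\mathbb R^\kappa:\langle a,t\rangle\le a_0\text{ for all }t\in C\}.
$$

This is a semialgebraic convex cone with nonempty interior. Describe it by sign conditions on nonzero polynomials, and remove their zeros. What remains is dense in $W$ and is a finite union of sets $W_k=\{\min_ip_{ki}>0\}$ with polynomials $p_{ki}$. For $\lambda_k\in[0,1]$, the function

$$
\Theta(a_0,a,\lambda):=\sum_k\lambda_k\min_ip_{ki}(a_0,a)
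$$

is a minimum of finitely many polynomials. It is positive only if $(a_0,a)\in W$. Apply Proposition 4.2.2 to the inequality

$$
\max\{sa_0,\ \kappa s-\Theta(a_0,a,\lambda)\}\ge s\langle t,a\rangle, \tag{4.3}
$$

where $(a_0,a)\in[-1,1]^{\kappa+1}$ and $s,\lambda_k\in[0,1]$.

Let $t\in C$. If $\Theta>0$, the first term of the maximum gives (4.3). If $\Theta\le0$, the second term does.

Let $t\notin C$. By separation, scaling and density, some $W_k$ contains a point $(a_0,a)\in(-1,1)^{\kappa+1}$ with $\langle t,a\rangle>a_0$. Take for $\lambda$ the $k$-th unit vector, so that $\Theta>0$. Then (4.3) fails for small $s>0$. The redundancy region is therefore $C$. ∎

For an affine family, (2.2) is a finite system of linear constraints on $(t,\xi)$. More generally, a *semidefinite screening test* accepts $t$ if there is a real vector $\eta$ with

$$
A_0+\sum_ht_hA_h+\sum_i\eta_iB_i\succeq0 .
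$$

The symmetric matrices may have any finite size and may depend on the family.

**Corollary 4.2.4.** *There is an affine family for which no semidefinite screening test is exact.*

*Proof.* By [15], some compact convex semialgebraic set has no description of this form. Scale it into a cube and apply Theorem 4.2.3. ∎

## 5. Complexity and Undecidability of Redundancy

We now treat redundancy as a decision problem, first for finitely many regimes and then for a continuum.

### 5.1. Finite Recovery Specifications

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial inequalities with integer coefficients. It contains NP, and $\forall\mathbb R$ is the class of complements [14]. In the next theorem, the input consists of an index $j$, rational levels, and loss functions given as maxima of rational affine functions.

**Theorem 5.1.1 (Complexity).** *Deciding universal redundancy is $\forall\mathbb R$-complete, and deciding redundancy for $Y=1$ is $\forall\mathbb R$-hard. For each fixed number of regimes, universal redundancy can be decided in polynomial time.*

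*Proof.* In (3.2), replace each value of $\phi_j$ and $f_k^{m_k}$ by a variable that bounds it from above. The epigraphs are polyhedra whose inequalities are computable in polynomial time. Effectiveness thus becomes the solvability of a polynomial-size system of degree at most three in $O(n^2)$ variables. This proves membership in $\forall\mathbb R$. Such systems can be decided in polynomial time when the number of variables is fixed [16], which proves the last assertion.

For hardness, we use the $\exists\mathbb R$-completeness of simple order type realizability [12, 13, 14]. Given signs $s_{abc}\in\{-1,1\}$ for all triples $a<b<c$ of a finite index set, this problem asks for points $v_a\in\mathbb R^2$ with

$$
s_{abc}\det(v_b-v_a,\ v_c-v_a)>0\qquad\text{for all }a<b<c .
$$

By homogeneity, all coordinates may be restricted to $[-1,1]$. Apply Proposition 4.2.2 with $\kappa=0$ to the negatives of these quadratic polynomials. Regime $j$ is then redundant, in either sense, exactly when no such points exist. ∎

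**Remark 5.1.2.** Unless $\forall\mathbb R=\exists\mathbb R$, universal redundancy cannot be rewritten in polynomial time as the existence of multipliers satisfying polynomial inequalities. In this sense, the universal quantifier in Theorem 3.1.1(iii) is unavoidable.

### 5.2. A Continuum of Recovery Regimes

A specification is *semialgebraic* if its loss functions are real-valued and the graph of $(r,w)\mapsto\ell_r(w)$ is given by a finite Boolean combination of polynomial inequalities with integer coefficients. For positions with a prescribed number of scenarios, the existence of a witness is then decidable by Tarski's theorem. Without such a bound, this is no longer true.

**Theorem 5.2.1 (Undecidability).** *No algorithm decides, for a semialgebraic specification in which $2/3$ is an isolated level, whether that regime is universally redundant. Consequently, no algorithm decides whether two semialgebraic specifications define the same Recovery OCE on $L^\infty\times L^\infty_+$. Both statements remain true if the liabilities are fixed at $Y=1$.*

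*Proof idea.* Given a Collatz-type map, we let the outcomes of the loss represent steps of its iteration. A continuum of regimes checks that these steps fit together. An orbit that reaches $1$ gives a witness. An orbit that avoids $1$ gives a smooth separating function, which rules out every witness. The complete proof is in Appendix A.3. ∎

## 6. Conclusions

For finite specifications, universal redundancy is characterized by pointwise certificates. With real-valued utilities, the effective regimes are a complete invariant of the risk measure. For a fixed number of piecewise-linear regimes, they can be found in polynomial time.

The simple criteria for AV@R and power divergences depend on the structure of those families. In general, redundancy regions are arbitrary closed convex semialgebraic subsets of the parameter cube, and the finite problem is $\forall\mathbb R$-complete. With a continuum of regimes, it is undecidable whether two explicitly given Recovery OCEs are the same capital rule.

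## Appendix A. Additional Proofs

### A.1. Proof of Lemma 4.1.1

Write $b=b_{N+1}$. By (4.1) and the choice of $\varepsilon$, we have $|g_i^d-\Lambda_i|\le1/2$ and $|g_i^d-g_i^{d'}|\le|d-d'|/2$ on $[0,b]$. All slopes of $g_i^d$ lie within $1/2$ of $z_i$. Moreover, $\Lambda_i(1)\le-33$. For $|s|\le2$ and $k\ne i$,

$$
\Lambda_i(b_i+s)-\Lambda_k(b_i+s)=(i-k)\bigl(4(i-k)+s\bigr)\ge2,\qquad
\Lambda_i(b_i+s)-(b_i+s)\ge8 .
$$

These estimates give three properties.

- **(P1)** The function $g^d$ is convex, has slopes at least $2$, and is negative on $(-\infty,1]$.
- **(P2)** If $i\le N$ and $|w-b_i|\le2$, then $g^d(w)=g_i^d(w)>w+1$.
- **(P3)** On $[b,\infty)$ we have $g^d=\Lambda_{N+1}$. Hence $|g^d-g^{d'}|\le|d-d'|/2$ on $[0,\infty)$.

Since $|\sigma|<1/2$, (P1) and (P3) show that each function in (4.2) is a loss function with extreme slopes $0$ and $z_{N+1}$.

To check the ordering, let $\sigma<\sigma'$ and $v=w-\sigma'$. If $v<0$, then $g^{|\sigma'|}(v)<0$. If $v\ge0$, then (P1) and (P3) give

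$$
g^{|\sigma|}(w-\sigma)\ge g^{|\sigma|}(v)+2(\sigma'-\sigma)\ge g^{|\sigma'|}(v).
$$

In both cases $\ell_{r_*+\sigma}(w)\ge\ell_{r_*+\sigma'}(w)$.

*Part (a).* Fix $(X,Y)$ and put $U=-X-(1-r_*)Y$. The loss at level $r_*\pm d$ is $U\pm dY$. Let $\tilde\ell_d(w):=\max\{0,w,g^d(w)\}$. The map $(w,\sigma)\mapsto\max\{0,w,g^d(w-\sigma)\}$ is jointly convex, so averaging the two cash amounts gives

$$
\tfrac12(R_{r_*+d}+R_{r_*-d})\ge\varrho_{\tilde\ell_d}(U). \tag{A.1}
$$

The function $\ell_{r_*}$ is the maximum of the differentiable convex branches $0,w,g_0^0,\dots,g_{N+1}^0$. Let $m_*$ be an optimal cash amount for $U$. By optimality, $1$ lies between the expected left and right derivatives of $\ell_{r_*}$ at $U-m_*$. Each one-sided derivative is the derivative of an active branch.

Choose between these two branches by an independent coin with suitable bias, on an enlarged probability space. This gives a random branch $h$ that is active at $U-m_*$ and satisfies $\mathbb E[h'(U-m_*)]=1$. The convex function $m\mapsto m+\mathbb E[h(U-m)]$ is therefore minimal at $m_*$, with value $R_{r_*}$.

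For $i\le N$, let $\mu_i:=\mathbb P(U-b_i\in\cdot\,,\ h=g_i^0)$. On the event $\{h=g_i^0\}$, use the bound $\tilde\ell_d\ge g_i^d$. On the remaining events, use $\tilde\ell_d\ge h$. This yields

$$
m+\mathbb E[\tilde\ell_d(U-m)]\ge m+\mathbb E[h(U-m)]+\varepsilon T_d(\mu,m)\ge R_{r_*}+\varepsilon T_d(\mu,m).
$$

Together with (A.1), we obtain

$$
\tfrac12(R_{r_*+d}+R_{r_*-d})\ge R_{r_*}+\varepsilon\inf_mT_d(\mu,m). \tag{A.2}
$$

Since $\mu$ does not depend on $d$, part (a) follows.

*Part (b).* The tuple $\mu$ is nonzero. Rescale it so that

$$
\sum_i\int\bigl(z_i+\varepsilon(e_i^0)'(s)\bigr)\,\mu_i(ds)=1. \tag{A.3}
$$

Its total mass is then at most $1/2$. Let $U$ equal $b_i+s$ with probability $\mu_i(\{s\})$ and $-2$ with the remaining probability. Put $Y=1$ and $X=-U-(1-r_*)$.

By (P1), (P2) and (A.3), we have $\mathbb E[\ell_{r_*}'(U)]=1$. The cash amount $0$ is thus optimal at level $r_*$, and

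$$
R_{r_*}=\sum_i\int g_i^0(b_i+s)\,\mu_i(ds).
$$

At the levels $r_*\pm d$, use the cash amount $m_d$. The outcome $U=-2$ contributes nothing, and (P2) gives

$$
R_{r_*\pm d}\le m_d+\sum_i\int g_i^d(b_i+s-m_d)\,\mu_i(ds).
$$

Subtracting and using (A.3), we find

$$
R_{r_*\pm d}-R_{r_*}\le\varepsilon\sum_i\int\bigl[e_i^d(s-m_d)-e_i^0(s)+m_d(e_i^0)'(s)\bigr]\mu_i(ds).
$$

Under either hypothesis of (b), the right-hand side equals $\varepsilon T_d(\mu,m_d)$. Hence $(X,1)$ is a witness. ∎

### A.2. Proof of Proposition 4.2.2

After an affine substitution, we may assume that each coordinate of $v$ ranges over $[-1/4,1/4]$. Let $S\ge1$ bound the sum of the absolute values of all coefficients of all the polynomials, and put $K=5S$.

*Step 1: Linearization.* Introduce a variable $x_\alpha$ for each nonconstant monomial $v^\alpha$ up to the maximal degree, taken to be at least one. Replacing monomials by these variables turns $F_h$ and $P$ into affine maps $\tilde F_h$ and $\tilde P$.

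For $|\alpha|\ge2$, fix a decomposition $\alpha=\beta+\iota$ with $|\iota|=1$, and introduce two more variables $x_{\bar\alpha}$ and $\Delta_{\bar\alpha}$. Number all the $x$-variables as $x_1,\dots,x_N$. The *residuals* are the functions

$$
0,\qquad\pm x_i-\tfrac14,\qquad\pm(x_{\bar\alpha}-x_\beta),\qquad\pm(\Delta_{\bar\alpha}-x_\iota),\qquad
\pm\bigl((1+x_{\bar\alpha})\Delta_{\bar\alpha}-x_\iota-x_\alpha\bigr).
$$

Let $\nu(x,\Delta)\ge0$ be their maximum. For $v\in\mathcal B$, it vanishes at the point

$$
x_\alpha=v^\alpha,\qquad x_{\bar\alpha}=v^\beta,\qquad\Delta_{\bar\alpha}=v^\iota. \tag{A.4}
$$

Conversely, suppose that all $|x_i|\le1/2$. Define $v\in\mathcal B$ by truncating the degree-one variables to $[-1/4,1/4]$, so that $|x_\iota-v^\iota|\le\nu$. The identity

$$
x_\alpha-x_\beta x_\iota=(1+x_{\bar\alpha})(\Delta_{\bar\alpha}-x_\iota)+x_\iota(x_{\bar\alpha}-x_\beta)
-\bigl((1+x_{\bar\alpha})\Delta_{\bar\alpha}-x_\iota-x_\alpha\bigr)
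$$

gives $|x_\alpha-x_\beta x_\iota|\le3\nu$. Hence

$$
|x_\alpha-v^\alpha|\le3\nu+\tfrac12\nu+\tfrac14|x_\beta-v^\beta|,
$$

and induction yields $|x_\alpha-v^\alpha|\le5\nu$. Condition (iii) therefore implies

$$
\max_h\tilde F_h(x)+K\nu(x,\Delta)\ge\langle t,\tilde P(x)\rangle\qquad\text{whenever all }|x_i|\le\tfrac12. \tag{A.5}
$$

*Step 2: Profiles.* A *test* is the sum of some $\tilde F_h$ and $K$ times a residual. The left-hand side of (A.5) is the maximum of all tests. Each test has one of the forms

$$
A(x),\qquad A(x)+\theta\Delta_a,\qquad A(x)+\theta(1+x_a)\Delta_a,
$$

where $A$ is affine and $\theta=\pm K$.

Substitute $x_i=p_i/p_0-1$ and $\Delta_a=\delta_a-\delta_0$, and write $p_0A(x)=\sum_{i=0}^Nc_ip_i$. The profile of the test starts from the constants $e_i=c_i$.

- In the first case, nothing is added.
- In the second case, add $-\theta s$ to $e_0$ and $2K|s|$ to $e_a$.
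- In the third case, add $\theta s$ to $e_a$ and $2K|s|$ to $e_0$.

Suppose that $p_0>0$ and all $|x_i|\le1/2$. Then $p_0\le2p_a$ and $p_a\le2p_0$. So $\sum_ip_ie_i(\delta_i-m)$ is minimal at $m=\delta_a$ in the second case and at $m=\delta_0$ in the other two. In all cases,

$$
\min_m\sum_ip_ie_i(\delta_i-m)=p_0\cdot(\text{value of the test at }(x,\Delta)). \tag{A.6}
$$

Define constants $e_i^0$, linear in $t$, by $p_0\langle t,\tilde P(x)\rangle=\sum_ie_i^0p_i$. If there are $J$ tests, assign their profiles to the points of

$$
D=\Bigl\{\frac1{2J+1},\dots,\frac J{2J+1}\Bigr\},\qquad\text{and put}\quad r_*=\frac{J+1}{2J+1}.
$$

If $H_0\ge1$ bounds all values at zero and all Lipschitz constants, uniformly in $t$, then (4.1) holds with $H=2(2J+1)H_0$.

Let $j$ be the regime at level $r_*$ in (4.2). It is the only regime that depends on $t$. Each of its affine branches is maximal on an interval. Its divergence is therefore the linear interpolant of the points $(0,0)$, $(1,0)$ and $(z_i,4z_i^2-\varepsilon e_i^0)$, $i=0,\dots,N+1$. We have obtained an affine family. For rational data of bounded degree, $N$, $J$ and all bit lengths are polynomial in the input size, and the construction takes polynomial time.

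*Step 3: (iii) implies (i).* We verify the hypothesis of Lemma 4.1.1(a). Given $\mu$, let $p_i$ be the mass of $\mu_i$, and put $\omega=\max_i|p_i-p_0|$.

Suppose that $\omega<p_0/2$, and let $\delta_i$ be the barycenter of $\mu_i$. Jensen's inequality gives

$$
T_d(\mu,m)\ge\sum_ip_i\bigl[e_i^d(\delta_i-m)-e_i^0\bigr].
$$

By (A.5) and (A.6), $\inf_mT_d(\mu,m)\ge0$ for some $d$.

Suppose that $\omega\ge p_0/2$. Choose $i\ge1$ and a sign with $\pm(p_i-p_0)=\omega$, and take the test $\tilde F_1+K(\pm x_i-1/4)$. Its profile is constant, so $T_d$ is a linear form in $p$, also when $p_0=0$. We obtain

$$
T_d\ge K(\omega-p_0/4)-S\max\{p_0,\omega\}\ge K\omega/2-2S\omega\ge0 .
$$

*Step 4: (ii) implies (iii).* Suppose that (iii) fails at $v$, and let $(x,\Delta)$ be the point (A.4). Put $p_0=1$, $p_i=1+x_i$ and $\delta_{\bar\alpha}=\Delta_{\bar\alpha}$, with all other $\delta_i$ equal to zero. Let $\mu_i$ be the point mass $p_i$ at $\delta_i$. With the minimizers $m_d\in[-1/4,1/4]$ from (A.6),

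$$
T_d(\mu,m_d)\le\max_hF_h(v)-\langle t,P(v)\rangle<0\qquad\text{for all }d\in D.
$$

By Lemma 4.1.1(b), (ii) fails. Since (i) implies (ii), the proof is complete. ∎

### A.3. Proof of Theorem 5.2.1

We use the following theorem of Conway [17]. Let $q\ge2$, and let $a_1,\dots,a_q$ be positive rationals such that $a_in$ is an integer whenever $n\equiv i\pmod q$. Starting from a positive integer $n_0$, define $n_{k+1}=a_in_k$ for $n_k\equiv i\pmod q$. No algorithm decides from these data whether the orbit $\mathcal O=\{n_0,n_1,\dots\}$ contains $1$.

*Step 1: Functional inequalities.* For a pair $\Gamma=(G,V)$ of functions on $\mathbb R$, define

$$
\begin{aligned}
L_i\Gamma(x)&=G(a_ix)-G(x)+V(x-i),\qquad i=1,\dots,q,\\
L_{q+1}\Gamma(x)&=V(x)-V(x+q),\\
L_{q+2}\Gamma(x)&=-V(0),\\
L_{q+3}\Gamma(x)&=G(n_0)-G(1)-1 .
\end{aligned}
$$

These expressions are affine in $\Gamma$. Put $a=\max\{1,a_1,\dots,a_q\}$, $K=4(1+16a^2)$, and

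$$
B(x)=\bigl(\max\{1-x^2,0\}\bigr)^2,\qquad B_\lambda(x)=K(1+\lambda^2)B(x-\lambda).
$$

Let $\mathcal G$ consist of $(0,0)$ and all pairs $(B_\lambda,0)$ and $(0,B_\lambda)$ with $\lambda\in\mathbb R$. We prove two claims.

- **(C1)** If $1\in\mathcal O$, there is a finite list of pairs $(i,x)$ over which the values $L_i\Gamma(x)$ sum to $-1$ for every $\Gamma$.
- **(C2)** If $1\notin\mathcal O$, some countable convex combination $\Gamma$ of elements of $\mathcal G$ satisfies $L_i\Gamma\ge0$ on $\mathbb R$ for all $i$.

For (C1), let $n_T=1$. For each $k<T$, take $i\in\{1,\dots,q\}$ with $n_k\equiv i\pmod q$. List the pair $(i,n_k)$, the pairs $(q+1,x)$ for all multiples $x$ of $q$ with $0\le x<n_k-i$, and the pair $(q+2,0)$. The terms in $V$ cancel, leaving $G(n_{k+1})-G(n_k)$. Summing over $k$ and adding the pair $(q+3,0)$ gives $-1$.

For (C2), take

$$
G(x)=\sum_{n\in\mathcal O}B(x-n),\qquad V(x)=16a^2\sum_{n\in\mathbb Z\setminus q\mathbb Z}B(x-n).
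$$

Since $\sum_{n\in\mathbb Z}(1+n^2)^{-1}<4$, this pair is a countable convex combination of elements of $\mathcal G$, with the unused weight placed on $(0,0)$. The function $V$ is $q$-periodic and vanishes at $0$. On $\mathbb Z$, the function $G$ is the indicator of $\mathcal O$. Hence $L_i\Gamma=0$ for $i>q$.

For $|\eta|\le1$, we have $0\le1-B(\eta)\le2\eta^2$ and $\eta^2\le B(1-|\eta|)\le4\eta^2$. Also $0\le G\le2$, and $B\ge1/2$ on $[-1/2,1/2]$. It follows that, for all $n\in\mathbb Z$ and $\eta,x\in\mathbb R$,

$$
|G(n+\eta)-G(n)|\le4\min\{\eta^2,1\},\qquad
V(x)\ge8a^2\min\{\operatorname{dist}(x,q\mathbb Z)^2,1\}.
$$

Let $i\le q$, and write $x=n+\eta$, where $n$ is a nearest point of $i+q\mathbb Z$. Then $a_in$ is an integer. Moreover $G(a_in)\ge G(n)$, because $\mathcal O$ is forward invariant. Therefore

$$
G(a_ix)-G(x)\ge-8a^2\min\{\eta^2,1\}\ge-V(x-i),
$$

which proves (C2).

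*Step 2: Compactification.* The map $\chi(y)=y/(1-y^2)$ is a bijection from $(-1,1)$ onto $\mathbb R$. Divide $[-1,1]$ into $q+3$ equal intervals. On the interior of the $i$-th interval, with affine coordinate $y\in(-1,1)$, define

$$
f_\Gamma:=(1-y^2)^7\,L_i\Gamma(\chi(y)).
$$

Set $f_\Gamma=0$ elsewhere. Parametrize each of the two curves in $\mathcal G$ by $\tau\in[-1,1]$, with $\lambda=\chi(\tau)$ for $|\tau|<1$ and $\Gamma=(0,0)$ for $\tau=\pm1$.

We claim that there is a constant $C$ such that, for all $\Gamma\in\mathcal G$, $|f_\Gamma|\le C$, both $f_\Gamma$ and $f_\Gamma'$ are $C$-Lipschitz, and each value $f_\Gamma(s)$ is $C$-Lipschitz in $\tau$.

Write $\omega=1-y^2$ and $x=\chi(y)$. Then $|x|\le\omega^{-1}$, $\chi'(y)=O(\omega^{-2})$ and $\chi''(y)=O(\omega^{-3})$. Here and below, implied constants depend only on $q$, the $a_i$ and $n_0$. The bump terms in $L_i\Gamma(x)$ vanish unless $|\lambda|=O(\omega^{-1})$, and $B'$ is Lipschitz. Thus $L_i\Gamma(x)$, its first two derivatives in $x$, and its derivative in $\lambda$ are $O(\omega^{-2})$ wherever they exist. Since $\chi'(\tau)=O(1+\lambda^2)$, the chain rule gives

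$$
f_\Gamma=O(\omega^5),\qquad f_\Gamma'=O(\omega^3),\qquad f_\Gamma''=O(\omega),\qquad\partial_\tau f_\Gamma=O(\omega^3).
$$

In particular, $f_\Gamma$ and $f_\Gamma'$ tend to zero at the endpoints of the intervals. For fixed $s$, we also have $f_\Gamma(s)=f_{(0,0)}(s)$ when $\tau$ is near $\pm1$. This proves the claim.

*Step 3: The specification.* Let $Q(s)=Cs^2$ for $|s|\le1$ and $Q(s)=C(2|s|-1)$ otherwise. Then $Q$ is differentiable, and $Q+f_\Gamma$ is convex for every $\Gamma\in\mathcal G$. Apply Lemma 4.1.1 with

$$
N=1,\qquad r_*=\tfrac23,\qquad D=[\tfrac1{18},\tfrac19]\cup[\tfrac16,\tfrac29]\cup\{\tfrac13\}.
$$

Identify each of the two intervals affinely with the parameter range of one curve in $\mathcal G$, and write $\Gamma(d)$ for the resulting pair. The profiles are

$$
e^0=(0,\ Q),\qquad e^{1/3}=(-1,\ Q+1),\qquad e^d=(C|\cdot|,\ Q+f_{\Gamma(d)})\quad\text{for all other }d .
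$$

By Step 2, condition (4.1) holds for some $H$.

All these functions are semialgebraic, and the requirements on $C$ and $H$ are first-order statements over the reals. Suitable integers $C$ and $H$ can therefore be found by a search that uses Tarski's decision procedure. Quantifier elimination then produces a formula for the graph of (4.2). The specification is thus computable from Conway's data.

*Step 4: The equivalence.* Write $\|\mu_i\|$ for the mass of $\mu_i$.

Suppose that $1\in\mathcal O$. For each pair $(i,x)$ in the list from (C1), place mass $(1-y^2)^{-7}$ at the point of the $i$-th interval with coordinate $y=\chi^{-1}(x)$. The resulting measure $\mu_1$ satisfies $\int f_\Gamma\,d\mu_1=-1$ for all $\Gamma$. Let $\mu_0$ be the point mass $\|\mu_1\|+1$ at zero. Then $T_d(\mu,0)=-1$ for every $d\in D$. By Lemma 4.1.1(b), regime $2/3$ is not redundant for $Y=1$.

Suppose that $1\notin\mathcal O$, and let $\mu$ be arbitrary. If $\|\mu_1\|\ge\|\mu_0\|$, then $T_{1/3}(\mu,m)\ge0$ for all $m$. Otherwise, let $\bar m$ be the barycenter of $\mu_0$. For $d\in D\setminus\{1/3\}$ and all $m$,

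$$
T_d(\mu,m)\ge C\|\mu_0\|\,|m-\bar m|+\int f_{\Gamma(d)}(s-m)\,\mu_1(ds)
\ge\int f_{\Gamma(d)}(s-\bar m)\,\mu_1(ds).
$$

By (C2), a countable convex combination of the uniformly bounded functions $f_{\Gamma(d)}$ is nonnegative. The supremum of the last integral over $d$ is therefore nonnegative. By Lemma 4.1.1(a), regime $2/3$ is universally redundant.

Both notions of redundancy are thus equivalent to $1\notin\mathcal O$, and both are undecidable. Finally, deleting the isolated level $2/3$ leaves a semialgebraic specification. It defines the same Recovery OCE exactly when the deleted regime is redundant, which proves the remaining assertions. ∎

## Appendix B. Two Examples

### B.1. Redundancy Missed by the Screening Condition

Let $\ell_k(w)=w+c_k|w|$, where

$$
(r_k,c_k)=(\tfrac15,\tfrac34),\ (\tfrac25,\tfrac12),\ (1,\tfrac14)\qquad\text{for }k=1,2,3 .
$$

These OCEs are coherent, and $f_k^m=w_k+c_k|w_k-m|$. For $y\ge0$, we have $w_2=\tfrac34w_1+\tfrac14w_3\le\tfrac12(w_1+w_3)$. With $m_2=\tfrac34m_1+\tfrac14m_3$, the triangle inequality gives

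$$
f_2^{m_2}\le\tfrac12f_1^{m_1}+\tfrac12f_3^{m_3}.
$$

Regime $2$ is universally redundant by Theorem 3.1.1. Condition (2.2) fails, because it requires $\xi_3\ge1/4$, while $\phi_2(3/2)=0$ and $\phi_3(3/2)=\infty$.

### B.2. Witnesses with Many Scenarios

In Lemma 4.1.1, let $e^0=0$ and use $N+1$ constant profiles. The $k$-th profile, $k=0,\dots,N$, has entries $1-(N+2)\mathbf 1_{\{i=k\}}$. There are $n=2N+3$ regimes, and the quantities $T_d$ are

$$
\sum_i\|\mu_i\|-(N+2)\|\mu_k\|,\qquad k=0,\dots,N .
$$

Equal masses make all of them negative, so regime $r_*$ is effective. By (A.2), every witness makes all of them negative, which forces $\mu_k\ne0$ for every $k$. At most two branches of $\ell_{r_*}$ are active at any point. Every witness therefore takes at least $(N+1)/2=(n-1)/4$ values.
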